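# Quasi maximum likelihood estimation of high-dimensional factor models with too many factors: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When the factor number is correct, Gaussian Quasi Maximum Likelihood (QML) estimates a high-dimensional factor model consistently even though it ignores idiosyncratic correlations. We determine when this remains true after a fixed number of surplus factors is added. We assume strong factors, $n/T\to\gamma\in[0,\infty)$, and idiosyncratic components with sub-exponential innovations and separable cross-sectional and serial dependence. The likelihood is maximised globally, with zero idiosyncratic variances allowed.

We give a variational formula for a finite critical ratio $\gamma_*$. If $\gamma>\gamma_*$, the mean squared error of the estimated common component vanishes uniformly over the series. If $\gamma<\gamma_*$, it stays bounded away from zero for some series. For periodic or stationary short-range cross-sectional correlations, $\gamma_*$ is positive unless all correlations are zero. In such panels with $0<\gamma<\gamma_*$, the global maximiser fails although the likelihood has a consistent local maximiser and, under equal idiosyncratic variances, principal components are consistent. Scaling the singular vectors of the QML fit restores consistency for every $\gamma$.

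## 1 Introduction

Large panels of economic and financial time series are routinely summarised by a few latent factors. The usual description is the approximate factor model
$$x_{it}=\chi_{it}+\varepsilon_{it},\qquad \chi_{it}=\lambda_i^\top f_t,\qquad 1\le i\le n,\ 1\le t\le T, \tag{1}$$
where $f_t\in\mathbb R^r$ and the idiosyncratic components $\varepsilon_{it}$ may be correlated over $i$ and $t$.

The two standard estimators are Principal Components (PC) and Gaussian QML with a diagonal idiosyncratic covariance matrix. QML does not depend on the units of the series and accounts for their unequal variances. When $r$ is known, ignoring the correlations does not harm its consistency (Doz, Giannone and Reichlin, 2012; Bai and Li, 2016).

In practice $r$ is unknown. Barigozzi and Cho (2020) document that its estimators tend to overshoot when the idiosyncratic components are correlated. They also point out that a surplus principal component can spoil the estimates of individual series if its eigenvector is localised. Over-estimation is therefore most likely in the very panels for which the Gaussian likelihood is misspecified. We ask whether QML still recovers the common component of every series there.

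### 1.1 Our contributions

We work with strong factors, a fixed number of surplus factors, $n/T\to\gamma<\infty$ and separable idiosyncratic dependence (Assumptions 1–3). Accuracy is measured by the mean squared error over time of the worst-estimated series.

1. **A sharp threshold.** Over-fitted QML is consistent if $\gamma>\gamma_*$ and inconsistent if $\gamma<\gamma_*$ (Theorem 1). The critical ratio does not depend on the factors, the loadings or the idiosyncratic variances. It is long panels that are at risk.

2. **The likelihood itself creates localisation.** If the cross-sectional correlations are periodic and short-range, then $\gamma_*>0$ as soon as one of them is non-zero (Theorem 2). No part of such a panel is special. With equal idiosyncratic variances, over-fitted PC is consistent for every $\gamma>0$. The QML error jumps at $\gamma_*$, and for $0<\gamma<\gamma_*$ a consistent local maximiser coexists with the inconsistent global one.

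3. **A remedy.** Only boundedly many series have errors above any given level (Proposition 1). The scaling device of Barigozzi and Cho, applied to the QML fit, removes these errors (Proposition 3).

The mechanism is a feedback. Lowering the fitted variances of a few correlated series costs likelihood. It also gives those series more weight, which draws a surplus factor towards them and lowers their residual variances. Sampling noise dampens this feedback, and the key step is to prove that the damping increases strictly with $n/T$.

### 1.2 Relationship to the existing literature

Bai and Li (2012, 2016) develop the high-dimensional theory of QML for known $r$, with the fitted variances confined to a compact subset of $(0,\infty)$. Barigozzi (2023) shows that PC and QML loadings are asymptotically equivalent when $r$ is known. Theorem 2 shows that with one surplus factor, one of the two estimators can be consistent and the other not.

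Over-estimation has been studied for least squares by Moon and Weidner (2015) and for diversified projections by Fan and Liao (2022). Closest to our question, Liao, Tong, Wang and Xiu (2026) show that surplus principal components are delocalised for serially independent errors whose limiting spectrum has regular edges. We allow serial dependence, spikes and irregular edges. The main difference is that QML chooses $n$ weights from the data, possibly infinite ones, through a non-convex optimisation.

In fixed dimension, over-factoring and misspecification are known causes of improper solutions and of non-standard likelihood ratios (van Driel, 1978; Hayashi, Bentler and Yuan, 2007; Drton, 2009). Sundberg and Feldmann (2016) argue that high dimension protects against improper solutions. Theorem 1 makes one version of this precise.

The eigenvalue limits we need are of the type found by Baik, Ben Arous and Péché (2005), Bai and Yao (2012) and Ding and Yang (2021). Our variational problem resembles the ground state problem of the discrete nonlinear Schrödinger equation. The trial function for Theorem 2 adapts the classical one-dimensional binding argument (Simon, 1976; Weinstein, 1999).

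**Structure of the paper.** Section 2 introduces the model and the estimator. Section 3 contains the main results and Section 4 the remedy. The proofs are in Appendices A and B.

**Notation.** We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise norms. The positive semi-definite order is $\succeq$. For diagonal matrices, $\vee$ and $\wedge$ act on the diagonal entries. Positive constants $c,K$ do not depend on $n,T$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one. Finally,
$$g(x)=x-1-\log x,\qquad J(D)=\sum_i g(d_i)\quad\text{for }D=\operatorname{diag}(d_i).$$

## 2 The approximate factor model

### 2.1 Model and assumptions

Write (1) as $X=\Lambda F^\top+E$, where $X$ is $n\times T$.

**Assumption 1 (Factors).** The number $r\ge1$ is fixed. The matrices $\Lambda$ and $F$ are non-random, with $T^{-1}F^\top F=I_r$, $\max_i\|\lambda_i\|\le K$ and $\mu_r(\Lambda^\top\Lambda)\ge cn$.

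Random factors independent of $E$ are covered by conditioning and normalising, whatever their dynamics.

**Assumption 2 (Dimensions).** $n,T\to\infty$ and $n/T\to\gamma\in[0,\infty)$.

**Assumption 3 (Idiosyncratic components).** $E=\operatorname{diag}(\sigma_i)\,C_n^{1/2}ZB_T^{1/2}$, where $c\le\sigma_i\le K$ and:

(i) The entries of $Z$ are i.i.d. from a fixed sub-exponential law with mean zero and variance one.

(ii) $C_n$ is the leading $n\times n$ block of an infinite correlation matrix $C$. We have $C_n\succeq c_0I$ for some $c_0>0$, and $\|C\|:=\sup_n\|C_n\|<\infty$. The empirical spectral distribution of $C_n$ converges to a law $\nu$.

(iii) $B_T\succeq0$ has trace $T$. Its empirical spectral distribution converges to a law $\tilde\nu$, and $\|B_T\|\to y_+:=\max\operatorname{supp}\tilde\nu<\infty$.

Part (ii) permits non-pervasive factors with bounded eigenvalues. Part (iii) holds for the autocorrelation matrix of any stationary process with a bounded spectral density. Both $\nu$ and $\tilde\nu$ have mean one. We put $x_+=\max\operatorname{supp}\nu\ge1$.

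### 2.2 Estimation via quasi maximum likelihood

We fit $k=r+m$ factors, with $m\ge0$ fixed. A QML estimator $(\hat L,\hat\Psi)$ is a global minimiser of
$$\mathcal L(\Sigma)=\log\det\Sigma+\operatorname{tr}(T^{-1}XX^\top\Sigma^{-1}),\qquad \Sigma=LL^\top+\Psi\succ0,$$
over $L\in\mathbb R^{n\times k}$ and $\Psi=\operatorname{diag}(\psi_i)\succeq0$. Heywood cases, meaning $\psi_i=0$, are allowed. We denote the minimum by $\mathcal L_k^*$.

The estimated common component and its error are
$$\hat\chi_t=\hat L\hat L^\top\hat\Sigma^{-1}x_t,\qquad \mathrm{err}_i=\frac1{T\sigma_i^2}\sum_{t=1}^T(\hat\chi_{it}-\chi_{it})^2 .$$
We call an estimator of the common component *uniformly consistent* if $\max_i\mathrm{err}_i\to_p0$. Up to normalisation, this is the worst-series criterion in the simulations of Barigozzi and Cho (2020). Statements about QML hold simultaneously for all global minimisers.

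**Proposition 1.** *Let Assumptions 1–3 hold and fix $m\ge0$. A QML estimator exists w.h.p. and, uniformly in $i$,*
$$\Big(1-\frac{\hat\psi_i}{\sigma_i^2}\Big)^2-o_p(1)\ \le\ \mathrm{err}_i\ \le\ 1-\frac{\hat\psi_i}{\sigma_i^2}+o_p(1). \tag{2}$$
*For each $\epsilon>0$, w.h.p. at most $K\epsilon^{-2}$ series have $\mathrm{err}_i>\epsilon$. If $m=0$, QML is uniformly consistent.*

## 3 QML estimator when $r$ is over-estimated

### 3.1 The critical ratio

For $s>x_+$ and $u>y_+$, let
$$a(s)=\int\frac{x}{s-x}\,\nu(dx),\qquad \tilde a(u)=\int\frac{y}{u-y}\,\tilde\nu(dy).$$
For $\ell\ge x_+$, define
$$\Phi_\gamma(\ell)=\inf_{s>\ell,\ u>y_+}\ su\,\max\{\gamma a(s),\tilde a(u)\}. \tag{3}$$
This is the limit of the sample eigenvalue that corresponds to a population eigenvalue $\ell$ (Lemma 2). In particular $\Phi_0(\ell)=\ell$. Let $[x_+,s_\gamma]$ be the largest interval starting at $x_+$ on which $\Phi_\gamma$ is constant. Population eigenvalues below $s_\gamma$ are hidden by sampling noise.

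Let $\mathcal D$ be the set of infinite diagonal matrices with entries $d_i\ge1$, all but finitely many equal to one. The entry $d_i$ represents the ratio $\sigma_i^2/\psi_i$. With $D_n$ the leading block of $D$, put
$$\ell_j(D)=\lim_{n\to\infty}\mu_j(D_n^{1/2}C_nD_n^{1/2}).$$
The sequence is non-decreasing by interlacing. Also $\ell_j$ is monotone in $D$, and
$$x_+\le\ell_j(I)\le\ell_j(D)\le\|D\|\,\ell_j(I),\qquad \ell_1(I)=\|C\|.$$

The weights $D$ cost $J(D)$ in likelihood, and the surplus factors gain
$$\mathcal G_\gamma(D)=\sum_{j=1}^m\Big\{g\big(\Phi_\gamma(\ell_j(D))\big)-g\big(\Phi_\gamma(\ell_j(I))\big)\Big\}.$$
The best net gain and the critical ratio are
$$\Delta(\gamma)=\sup_{D\in\mathcal D}\{\mathcal G_\gamma(D)-J(D)\}\ge0,\qquad \gamma_*=\inf\{\gamma\ge0:\Delta(\gamma)=0\}. \tag{4}$$
The number $\gamma_*$ depends only on $C$, $\tilde\nu$ and $m$.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $m\ge1$. The function $\Delta$ is finite and non-increasing. The critical ratio is positive if and only if $\Delta(0)>0$, and it is finite, with*
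$$g(1+\sqrt{\gamma_*})\le\log(1/c_0)+(m+1)\|C\|/c_0. \tag{5}$$

*(i) If $\gamma>\gamma_*$, then QML is uniformly consistent and $\max_i|\hat\psi_i/\sigma_i^2-1|\to_p0$. In particular, w.h.p. there is no Heywood case.*

*(ii) If $\gamma<\gamma_*$, or more generally if $\Delta(\gamma)>0$, then for some $c>0$,*
$$\max_i\mathrm{err}_i\ \ge\ \max\big\{c,\ (1-\|C\|/s_\gamma)_+^2\big\}-o_p(1).$$

*(iii) For every $\gamma$,*
$$\mathcal L_r^*-\mathcal L_{r+m}^*\ \to_p\ \sum_{j=1}^m g\big(\Phi_\gamma(\ell_j(I))\big)+\Delta(\gamma).$$

The left side in (iii) is the likelihood ratio statistic for $r$ against $r+m$ factors, divided by $T$. The sum is what one would predict with the idiosyncratic variances held at their true values. The term $\Delta(\gamma)$ is the effect of localisation.

**Example 1 (One correlated pair).** We show in Appendix A.6 that, for every $i$,
$$\Delta(\gamma)\ \ge\ \gamma-\sum_{j\ne i}\log(1-C_{ij}^2)-g\big(\Phi_\gamma(\|C\|)\big). \tag{6}$$
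Take $B_T=I$ and $\gamma=1$. Let one pair of idiosyncratic components have correlation $\rho$, with all other pairs uncorrelated. Then $s_1=2$ and $\Phi_1(\|C\|)=4$, so
$$\Delta(1)\ge\log\frac{4}{e^2(1-\rho^2)} .$$
This is positive when $|\rho|\ge0.68$. In a square panel, a single such pair makes over-fitted QML inconsistent.

**Remark 1 (General dependence in long panels).** The law of $E$ enters the proofs only through Lemma 3. Keep Assumptions 1 and 3(ii) and the bounds on $\sigma_i$, and suppose only that
$$\|T^{-1}EE^\top-\operatorname{diag}(\sigma_i)C_n\operatorname{diag}(\sigma_i)\|+\|T^{-1}EF\|\to_p0 .$$
Then Lemma 3 holds with $\gamma=0$, with Weyl's inequality replacing Lemma 2 in its proof. Hence QML is inconsistent whenever $\Delta(0)>0$, without separability.

### 3.2 Relationship to the PC estimator

The PC estimator with $k$ factors is the rank-$k$ truncated singular value decomposition of $X$.

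**Proposition 2.** *Let Assumptions 1–3 hold with $\gamma>0$, and fix $m\ge1$.*

*(i) If $\|C\|<s_\gamma$, then w.h.p. $\mathcal L$ has a local minimiser whose fitted common component is uniformly consistent.*

*(ii) Suppose all $\sigma_i$ are equal. If $\|C\|<s_\gamma$ or $\gamma>\gamma_*$, then PC with $r+m$ factors is uniformly consistent.*

Thus, under equal variances, PC is uniformly consistent throughout the region $\gamma>\gamma_*$. In Example 1 it is so for every $|\rho|<1$. The next result shows that QML can fail even when the panel contains no distinguished series.

**Theorem 2.** *Let Assumptions 1–3 hold and fix $m\ge1$. Suppose that $C_{i+p,j+p}=C_{ij}$ for some period $p\ge1$, and that $\sup_i\sum_j|i-j||C_{ij}|<\infty$. Then:*

*(i) $\gamma_*>0$ if and only if $C\neq I$.*

*(ii) $\|C\|<s_\gamma$ for every $\gamma>0$, so Proposition 2 applies at every positive ratio.*

*(iii) If $C\ne I$, the transition is discontinuous. There is a single constant $c_*>0$ such that $\max_i\mathrm{err}_i\ge c_*-o_p(1)$ for every $\gamma\in[\gamma_*/2,\gamma_*)$.*

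**Example 2.** Theorem 2 covers the common simulation design in which $C_{ij}=\rho^{|i-j|}$, $0<|\rho|<1$, and all idiosyncratic components follow the same stationary AR(1) law. It also covers panels made of identical correlated clusters of fixed size. However weak the correlation, one surplus factor makes QML inconsistent once $T/n$ exceeds a finite constant.

**Remark 2 (Global and local maximisers).** Under Theorem 2 with $0<\gamma<\gamma_*$, a numerical search that stops at the local solution of Proposition 2 is consistent, while one that finds the global solution is not. Consistent likelihood roots alongside inconsistent global maximisers go back to Kraft and Le Cam (1956).

## 4 Modification of the QML estimator

Let $\hat w_1,\dots,\hat w_k$ be the leading left singular vectors of the QML fit $[\hat\chi_1,\dots,\hat\chi_T]$. Following the construction of Barigozzi and Cho (2020) for PC, set
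$$\hat\chi_t^{\rm sc}=\sum_{j=1}^k\varsigma_j^{-2}\,\hat w_j\hat w_j^\top\hat\chi_t,\qquad \varsigma_j=\max\Big\{1,\frac{\sqrt n\,\|\hat w_j\|_\infty}{\log n}\Big\}.$$

**Proposition 3.** *Under Assumptions 1–3, $\hat\chi^{\rm sc}$ is uniformly consistent for every fixed $m\ge0$.*

## 5 Conclusions

Under separable idiosyncratic dependence, a single critical value of $n/T$ decides whether surplus factors are harmless for QML. Below it, the likelihood rewards solutions that absorb the idiosyncratic components of a few series, even in homogeneous panels.

We have not treated $n/T\to\infty$, a growing number of surplus factors, or likelihoods that model the factor dynamics. Consistency at $\gamma=\gamma_*$, rates of convergence, and bounds that are uniform over $t$ also remain open.

## A Proofs of the main results

### A.1 Preliminaries

QML is equivariant under rescaling of the series, so we take $\sigma_i=1$. Put
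$$U=F/\sqrt T,\qquad W=T^{-1}E(I-UU^\top)E^\top,\qquad \omega_i^2=W_{ii}.$$
Dividing row $i$ of $X$ by $\omega_i\sqrt T$ gives
$$Y=AU^\top+N,\qquad NU=0,\qquad S:=YY^\top=AA^\top+R,$$
where $A=\operatorname{diag}(\omega_i)^{-1}(\Lambda+EF/T)$ and $R=NN^\top$ has unit diagonal. The rows of $Y,A,N$, viewed as column vectors, are $y_i,a_i,N_i$.

From now on $\mathcal L$, $L$ and $\Psi$ refer to the sample covariance matrix $S$. In the original units, the ratio $\psi_i/\sigma_i^2$ is $\omega_i^2$ times the present $\psi_i$.

For an $n\times n$ diagonal $D\succ0$, let $\theta_j(D)$ and $w_j$ be the ordered eigenvalues and eigenvectors of $D^{1/2}SD^{1/2}$. We use the classical profile formula, which also holds for singular $S$ (Robertson and Symons, 2007):
$$\mathcal P(D):=\min_L\mathcal L(LL^\top+D^{-1})=\operatorname{tr}(DS)-\log\det D-\sum_{j\le k}g(\theta_j(D)\vee1). \tag{7}$$
The minimum is attained at
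$$\Sigma_D=D^{-1/2}\Big\{I+\sum_{j\le k}(\theta_j-1)_+w_jw_j^\top\Big\}D^{-1/2}.$$

Let $\Pi_D$ be the orthogonal projection onto the columns of $D^{1/2}A$, and set
$$\hat\ell_j(D)=\mu_j\big((I-\Pi_D)D^{1/2}RD^{1/2}(I-\Pi_D)\big).$$
We identify finite diagonal matrices with infinite ones by padding with ones. A bound $J(D)\le H$ implies bounds on $\|D\|$, $\|D^{-1}\|$ and $\|D-I\|_F$ that depend only on $H$.

The following lemmas are proved in Appendix B.

**Lemma 1.** *The function $\Phi_\gamma$ is continuous and non-decreasing. It satisfies $\Phi_\gamma(\ell)\ge\ell+\gamma$, and $\Phi_\gamma(\ell)\to\ell$ as $\gamma\downarrow0$. There are functions $\pi_\gamma$ on $(x_+,\infty)$ such that*
$$g(\Phi_\gamma(\ell'))-g(\Phi_\gamma(\ell))=\int_\ell^{\ell'}\pi_\gamma(s)\,ds .$$
*For $0\le\gamma'<\gamma$,*
$$0\le\pi_\gamma(s)\le\pi_{\gamma'}(s)\le1-1/s,$$
*and the middle inequality is strict wherever $\pi_\gamma(s)>0$. The point $s_\gamma$ is non-decreasing in $\gamma$ and at least $1+\sqrt\gamma$. If $\gamma>0$ and $a(s)\to\infty$ as $s\downarrow x_+$, then $s_\gamma>x_+$.*

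**Lemma 2.** *Let $Z$ have i.i.d. standardised entries bounded by $2\log^2T$. Let $\Gamma$ and $\Theta$ be non-random square matrices of bounded norm. Suppose that the spectral distributions of $\Gamma\Gamma^\top$ and $\Theta^\top\Theta$ tend to $\nu$ and $\tilde\nu$, that $\|\Theta\|^2\to y_+$, and that $\mu_j(\Gamma\Gamma^\top)\to\ell$ for a fixed $j$. Then*
$$\xi:=\mu_j(T^{-1}\Gamma Z\Theta\Theta^\top Z^\top\Gamma^\top)\to_p\Phi_\gamma(\ell).$$
*Moreover $\mathsf P(\xi>\Phi_\gamma(\ell)+\epsilon)=o(T^{-b})$ for all $\epsilon,b>0$.*

**Lemma 3.** *(i) The quantities $\max_i|\omega_i-1|$, $\max_i\|a_i-\lambda_i\|$ and $\|R-C_n\|_{\max}$ are $o_p(1)$, and $\|R\|\le K$ w.h.p.*

*(ii) For fixed $j$ and $H$, uniformly over $J(D)\le H$,*
$$\hat\ell_j(D)\le\mu_j(D^{1/2}RD^{1/2})\le\Phi_\gamma(\ell_j(D\vee I))+o_p(1).$$

*(iii) For fixed $j$ and fixed $D\in\mathcal D$, $\hat\ell_j(D)\to_p\Phi_\gamma(\ell_j(D))$.*

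**Lemma 4.** *There is a constant $K_0\ge1$ such that the following holds w.h.p. A global minimiser exists, and every global minimiser has $\|\hat\Psi-I\|_F\le K_0$. For every $M\ge K_0$, the matrix $\hat D_M=\operatorname{diag}(\hat\psi_i^{-1}\wedge M)$ satisfies*
$$J(\hat D_M)\le K_0+mM,\qquad \mathcal P(\hat D_M)\le\mathcal L_k^*+K_0/M .$$

**Lemma 5.** *There is a random number $p_n$, not depending on $D$ or $k$, such that for fixed $H$, w.h.p. and uniformly over $J(D)\le H$,*
$$\mathcal P(D)=p_n+J(D)-\sum_{j\le m}g(\hat\ell_j(D)\vee1)+O(n^{-1/2}).$$
*Also $\theta_{r+j}(D)=\hat\ell_j(D)+O(n^{-1})$ for $1\le j\le m$.*

**Lemma 6.** *At any local minimiser, the fitted common component is $Y(I-Q^2)$ for some matrix $0\preceq Q\preceq I$, and $\psi_i=\|Qy_i\|^2\le S_{ii}$. For fixed $H$, uniformly over local minimisers with $\|\Psi-I\|_F\le H$, we have $\|QU\|=O(n^{-1/4})$ w.h.p., and (2) holds.*

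Write $\mathcal F_\gamma=\mathcal G_\gamma-J$. Lemmas 3 and 5 give
$$\mathcal P(I)-\mathcal P(D)\le\mathcal F_\gamma(D\vee I)-J(D\wedge I)+o_p(1)\quad\text{uniformly over }J(D)\le H, \tag{8}$$
$$\mathcal P(I)-\mathcal P(D)\to_p\mathcal F_\gamma(D)\quad\text{for fixed }D\in\mathcal D. \tag{9}$$
Combining (8) with Lemma 4, for each fixed $M\ge K_0$,
$$0\le\mathcal P(I)-\mathcal L_k^*\le\mathcal F_\gamma(\hat D_M\vee I)-J(\hat D_M\wedge I)+K_0/M+o_p(1). \tag{10}$$

### A.2 Proof of Proposition 1

Lemmas 4 and 6 give existence and (2). W.h.p., $\mathrm{err}_i>\epsilon$ implies $1-\hat\psi_i>\epsilon/2$, which can hold for at most $4K_0^2/\epsilon^2$ indices.

If $m=0$, then (10) reads $J(\hat D_M)\le K_0/M+o_p(1)$. For large $M$ this is w.h.p. below $g(M)$, so no entry has been truncated. As $M$ is arbitrary, $J(\hat\Psi^{-1})\to_p0$, and (2) gives uniform consistency. ∎

### A.3 Proof of Theorem 1

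**The function $\Delta$.** By Lemma 1, $\mathcal G_\gamma(D)$ is non-increasing in $\gamma$ and continuous at $\gamma=0$ for each $D\in\mathcal D$. Hence $\Delta$ is non-increasing, and $\gamma_*>0$ if and only if $\Delta(0)>0$.

Let $\bar I$ be the right side of (5). We claim that
$$\sum_{j\le h}g(\ell_j(D))-J(D)\le h\bar I\qquad(D\in\mathcal D,\ 0\le h\le m). \tag{11}$$
It suffices to prove this at finite $n$ and for $h\ge1$. Let $\mu_j$ be the eigenvalues of $C_n^{1/2}DC_n^{1/2}$, and let $P$ project onto its $h$ leading eigenvectors. Put $q_i=(C_n^{1/2}PC_n^{1/2})_{ii}\in[0,1]$. Then
$$\sum_{j\le h}\mu_j=\sum_id_iq_i,\qquad \sum_iq_i\le h\|C\|,\qquad \mu_j\ge c_0d_{(j)},$$
where $d_{(j)}$ is the $j$-th largest weight.

Let $\mathcal I$ index the $h$ largest $q_i$, and take $i\notin\mathcal I$. The block of $C_n^{1/2}(I-P)C_n^{1/2}$ on $\mathcal I\cup\{i\}$ is positive semi-definite. It differs from the corresponding block of $C_n$ by a matrix of rank at most $h$, so its trace is at least $c_0$. Its largest diagonal entry is $1-q_i$, and hence $1-q_i\ge c_0/(m+1)$.

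Using $1+\log d-d(1-q)\le-\log(1-q)$ for the indices outside $\mathcal I$, we get
$$\begin{aligned}\sum_{j\le h}g(\mu_j)-J(D)&=\sum_i\{1+\log d_i-d_i(1-q_i)\}-h-\sum_{j\le h}\log\mu_j\\&\le h\log\frac1{c_0}+\sum_{i\notin\mathcal I}\frac{q_i}{1-q_i}\ \le\ h\bar I .\end{aligned}$$
This proves (11), and so $\Delta(0)\le m\bar I$.

Now let $h$ count the $j\le m$ with $\ell_j(D)>1+\sqrt\gamma$. By Lemma 1 and (11),
$$\mathcal F_\gamma(D)\le\sum_{j\le h}\{g(\ell_j(D))-g(1+\sqrt\gamma)\}-J(D)\le h\{\bar I-g(1+\sqrt\gamma)\}.$$
Thus $\Delta(\gamma)=0$ when $g(1+\sqrt\gamma)\ge\bar I$, which gives (5).

**Part (i).** Choose $\gamma'<\gamma$ with $\Delta(\gamma')=0$. Then $\mathcal F_\gamma\le0$ on $\mathcal D$. We first show that for each $\delta>0$ there is $c_\delta\in(0,\delta]$ with
$$\mathcal F_\gamma(D)\le-c_\delta\quad\text{for all }D\in\mathcal D\text{ with }J(D)\ge\delta. \tag{12}$$

If $\mathcal G_\gamma(D)\le\delta/2$, then $\mathcal F_\gamma(D)\le-\delta/2$. Otherwise $\ell_j(D)\ge\ell_j^\delta$ for some $j\le m$, where $\ell_j^\delta$ is the smallest number satisfying
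$$\int_{\ell_j(I)}^{\ell_j^\delta}\pi_\gamma=\frac{\delta}{2m}.$$
Since $J\ge\mathcal G_{\gamma'}$ on $\mathcal D$,
$$\mathcal F_\gamma(D)\le\mathcal G_\gamma(D)-\mathcal G_{\gamma'}(D)\le-\min_{j\le m}\int_{\ell_j(I)}^{\ell_j^\delta}(\pi_{\gamma'}-\pi_\gamma).$$
The right side does not depend on $D$, and it is negative by the strict inequality in Lemma 1. This proves (12).

Take $M\ge K_0$ with $K_0/M<c_\delta/2$ and $g(M)>2\delta$. If $J(\hat D_M)\ge2\delta$, then $J(\hat D_M\vee I)\ge\delta$ or $J(\hat D_M\wedge I)\ge\delta$. In both cases the right side of (10) is at most $-c_\delta/2+o_p(1)$.

Hence $J(\hat D_M)<2\delta$ w.h.p., and then $\hat D_M=\hat\Psi^{-1}$. So $J(\hat\Psi^{-1})\to_p0$, and (i) follows from Lemma 3(i) and (2).

**Part (iii).** By (9), $\mathcal P(I)-\mathcal L_k^*\ge\Delta(\gamma)-o_p(1)$. By (10), it is at most $\Delta(\gamma)+K_0/M+o_p(1)$ for every $M$. Therefore
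$$\mathcal P(I)-\mathcal L_k^*\to_p\Delta(\gamma). \tag{13}$$
Lemmas 3 and 5 give $p_n-\mathcal P(I)\to_p\sum_{j\le m}g(\Phi_\gamma(\ell_j(I)))$. The same argument with $m=0$ gives $p_n-\mathcal L_r^*\to_p0$. Together these prove (iii).

**Part (ii).** Take $M\ge K_0$ with $K_0/M<\Delta(\gamma)/4$, and put $D=\hat D_M\vee I$. By (10) and (13), $\mathcal G_\gamma(D)\ge\Delta(\gamma)/2$ w.h.p.

Since $\pi_\gamma\le1$, we have $\mathcal G_\gamma(D)\le m\|C\|(\|D\|-1)$. A positive gain also requires $\|D\|\|C\|\ge\ell_1(D)>s_\gamma$. Thus w.h.p.
$$\min_i\hat\psi_i\le\frac1{\|D\|}\le\min\Big\{\Big(1+\frac{\Delta(\gamma)}{2m\|C\|}\Big)^{-1},\ \frac{\|C\|}{s_\gamma}\Big\}.$$
The lower bound in (2) completes the proof. ∎

### A.4 Proof of Proposition 2

(i) Choose $\delta>0$ so small that $J(D)\le\delta$ implies $\|D\vee I\|\|C\|\le s_\gamma$. On this compact set $\mathcal G_\gamma(D\vee I)=0$, so (8) gives
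$$\mathcal P(I)-\mathcal P(D)\le-J(D)+o_p(1).$$
A minimiser $\tilde D$ of $\mathcal P$ over the set therefore has $J(\tilde D)=o_p(1)$ and is interior w.h.p. Together with the loadings in $\Sigma_{\tilde D}$, it is a local minimiser of $\mathcal L$. Lemma 6 gives uniform consistency.

(ii) Let $P$ project onto the $k$ leading right singular vectors of $X$. By Lemmas 3 and 5, $\mu_{r+j}(X^\top X/T)\to_p\Phi_\gamma(\ell_j(I))$ for $1\le j\le m$. In particular $\|Y(I-P)\|\le K$ w.h.p. Since $\|N\|\le K$ and $A^\top A\succeq cnI$, it follows that $\|(I-P)U\|=O(n^{-1/2})$.

The range of $P$ is therefore the orthogonal sum of the column space of $PU$ and an $m$-dimensional space orthogonal to $U$. Let $P_0$ project onto the latter. As $NU=0$,
$$Py_i=Ua_i+P_0N_i+O(n^{-1/2}),$$
so it suffices to show that $\max_i\|P_0N_i\|\to_p0$.

We have $YP_0=NP_0$, and the range of $P_0$ lies in that of $P$. Hence
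$$\operatorname{tr}(P_0N^\top N)\ge\sum_{j\le m}\Phi_\gamma(\ell_j(I))-o_p(1).$$
Let $D$ have $d_i=1+\epsilon$ and all other entries equal to one. By Ky Fan's inequality and Lemma 3(ii), uniformly in $i$,
$$\operatorname{tr}(P_0N^\top N)+\epsilon\|P_0N_i\|^2=\operatorname{tr}(P_0N^\top DN)\le\sum_{j\le m}\Phi_\gamma(\ell_j(D))+o_p(1).$$
Since $g'\ge\gamma/(1+\gamma)$ on $[1+\gamma,\infty)$, the last two displays give
$$\epsilon\|P_0N_i\|^2\le(1+1/\gamma)\,\mathcal G_\gamma(D)+o_p(1).$$
Under either hypothesis, $\mathcal G_\gamma(D)\le J(D)\le\epsilon^2/2$ for small $\epsilon$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

### A.5 Proof of Theorem 2

Write $C$ in $p\times p$ blocks, the $(b,b')$ block being $C^{(b'-b)}$. Then $\sum_h|h|\|C^{(h)}\|<\infty$, so the symbol
$$f(\vartheta)=\sum_hC^{(h)}e^{\mathrm ih\vartheta}$$
is Lipschitz. By Szegő's theorem for block Toeplitz matrices, $\nu$ is the law of a uniformly chosen eigenvalue of $f(\vartheta)$ at a uniform frequency, and
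$$\|C\|=\max_\vartheta\mu_1(f(\vartheta))=x_+ .$$

Let $\vartheta_0$ attain the maximum. Since $x_+-\mu_1(f(\vartheta))\le K|\vartheta-\vartheta_0|$, we have $a(s)\to\infty$ as $s\downarrow x_+$. Lemma 1 now gives (ii).

If $C=I$, then $\ell_j(D)=d_{(j)}$, so $\mathcal G_0\le J$ and $\gamma_*=0$.

Suppose $C\ne I$. Then some $2\times2$ principal submatrix has norm above one, so $x_+>1$. Let $v$ be a unit leading eigenvector of $f(\vartheta_0)$. Let $(\varphi_b)$ be the unit vector proportional to $\sin\{\pi b/(M+1)\}$ for $1\le b\le M$ and equal to zero elsewhere. Then
$$0\le1-\sum_b\varphi_b\varphi_{b+h}=\tfrac12\sum_b(\varphi_{b+h}-\varphi_b)^2\le K\min(h^2/M^2,1).$$
Testing $C_{pM}$ on the vector with blocks $\varphi_be^{\mathrm ib\vartheta_0}v$ gives
$$\mu_1(C_{pM})\ge x_+-K\sum_h\|C^{(h)}\|\min(h^2/M^2,1)=x_+-o(1/M).$$
The last step is dominated convergence, because $M\min(h^2/M^2,1)\le|h|$.

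Let $D$ have its first $pM$ entries equal to $1+\epsilon$, with $\epsilon=(x_+-1)/(pM)$. Then $\ell_1(D)\ge(1+\epsilon)\mu_1(C_{pM})$. Convexity of $g$ and the bound $g(1+\epsilon)\le\epsilon^2/2$ yield
$$\mathcal F_0(D)\ge(x_+-1)\epsilon-\frac{pM\epsilon^2}2-o(1/M)=\frac{(x_+-1)^2}{2pM}-o(1/M).$$
This is positive for large $M$. So $\Delta(0)>0$, which proves (i).

Part (iii) follows from Theorem 1(ii) and the monotonicity of $s_\gamma$, with $c_*=(1-\|C\|/s_{\gamma_*/2})^2$. ∎

### A.6 Proof of (6)

Fix a finite set $\mathcal I$ not containing $i$. Put $d_i=M$, $d_j=(1-C_{ij}^2)^{-1}$ for $j\in\mathcal I$, and $d_j=1$ otherwise. Testing $C_n^{1/2}DC_n^{1/2}$ on the $i$-th column of $C_n^{1/2}$ gives
$$\ell_1(D)\ge M+\sum_{j\in\mathcal I}d_jC_{ij}^2=M+\sum_{j\in\mathcal I}(d_j-1).$$
Since $\Phi_\gamma(\ell)\ge\ell+\gamma$,
$$\liminf_{M\to\infty}\big\{g(\Phi_\gamma(\ell_1(D)))-J(D)\big\}\ge\gamma+\sum_{j\in\mathcal I}\log d_j .$$
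The terms of $\mathcal G_\gamma(D)$ beyond the first are non-negative. Enlarging $\mathcal I$ proves (6). ∎

### A.7 Proof of Proposition 3

In the original units, the QML fit divided by $\sqrt T$ is $\Xi Y(I-Q^2)$, where $\Xi=\operatorname{diag}(\sigma_i\omega_i)$. By Lemmas 3, 4 and 6, w.h.p. its rows have bounded norm, and it lies within $O(n^{1/4})$ of $\Xi AU^\top$ in spectral norm. Its first $r$ singular values are therefore at least $c\sqrt n$, and the others are $O(n^{1/4})$.

For $j>r$, the $j$-th scaled term contributes $O(n^{-1/4}\log n)$ to the norm of each row. For $j\le r$, the bound on the rows gives $\|\hat w_j\|_\infty\le K/\sqrt n$, so $\varsigma_j=1$.

By Wedin's theorem, the projection onto the first $r$ right singular vectors is $UU^\top+O(n^{-1/4})$. Finally,
$$UU^\top(I-Q^2)y_i=Ua_i+O(n^{-1/4}),$$
and Lemma 3(i) completes the proof. ∎

## B Further proofs

### B.1 Proof of Lemma 1

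For $t\ge0$, put $\kappa(t)=\inf_{u>y_+}u\max\{t,\tilde a(u)\}$. We claim that
$$\kappa(t)=\sup\Big\{t\int yh^2\,d\tilde\nu+\Big(\int\sqrt y\,h\,d\tilde\nu\Big)^2:\ \int h^2d\tilde\nu=1\Big\}. \tag{14}$$
By Cauchy–Schwarz, $(\int\sqrt y\,h)^2\le\tilde a(u)\int(u-y)h^2$, so the supremum is at most $\kappa(t)$. For the reverse inequality there are three cases.

- If $\tilde a(u)=t$ for some $u>y_+$, the choice $h\propto\sqrt y/(u-y)$ gives the value $tu\ge\kappa(t)$.
- If $t>0$ and there is no such $u$, then $\kappa(t)=ty_+$. This value is approached by concentrating $h$ near $y_+$.
- If $t=0$, both sides equal one.

By (14), $\kappa$ is convex and Lipschitz, and the choice $h=\sqrt y$ shows that $\kappa(t)\ge1+t$. Hence $\kappa$ is strictly increasing. With $\kappa'$ its right derivative, the function $\eta(t)=\kappa(t)-t\kappa'(t)$ is non-increasing, and $\eta(0)=1$.

Let $\phi(s)=s\kappa(\gamma a(s))$, so that $\Phi_\gamma(\ell)=\inf_{s>\ell}\phi(s)$. The function $sa(s)=1+\int x^2(s-x)^{-1}d\nu$ is convex, so (14) shows that $\phi$ is convex. Put
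$$\beta(s)=\frac1{a(s)}\int\frac{x^2}{(s-x)^2}\,d\nu .$$
Jensen's inequality gives $\beta\ge a\ge1/(s-1)$. Therefore $\phi(s)\ge s+\gamma sa(s)\ge s+\gamma$. Also $\phi(s)\to s$ as $\gamma\downarrow0$. The first assertions of the lemma follow.

Since $-sa'=(1+\beta)a$, for almost every $s$ we have
$$\phi'(s)=(1+\beta)\eta(t)-\beta\kappa(t),\qquad t=\gamma a(s). \tag{15}$$
By convexity, $\Phi_\gamma$ is constant up to $s_\gamma$ and equals $\phi$ beyond it. So we may take
$$\pi_\gamma(s)=\Big(1-\frac1{s\kappa(t)}\Big)\big\{(1+\beta)\eta(t)-\beta\kappa(t)\big\}_+ .$$
In particular $\pi_0(s)=1-1/s$.

Suppose $\pi_\gamma(s)>0$, and put $t'=\gamma'a(s)<t$. On $[1,\kappa(t)]$ define
$$\Upsilon(v)=\Big(1-\frac1{sv}\Big)\big\{(1+\beta)\eta(t')-\beta v\big\}.$$
The expression in braces lies in $(0,1]$. Hence, for $v>1$,
$$(\log\Upsilon)'(v)\le\frac1{v(sv-1)}-\beta<0 .$$
It follows that $\pi_\gamma(s)\le\Upsilon(\kappa(t))<\Upsilon(\kappa(t'))=\pi_{\gamma'}(s)$. This proves the comparison, and with it the monotonicity of $s_\gamma$.

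By (15), $\phi'(s)\le1-\beta t\le1-\gamma/(s-1)^2$, so $s_\gamma\ge1+\sqrt\gamma$. Finally, if $\gamma>0$ and $a(s)\to\infty$ as $s\downarrow x_+$, then $\phi(s)\to\infty$ there, so $s_\gamma>x_+$. ∎

### B.2 Proof of Lemma 2

Limits of this kind are known under edge regularity (Ding and Yang, 2021). We give a proof that does not need it.

**Reduction to Gaussian entries.** We use the spectrum and resolvent universality theorems of Brailovskaya and van Handel (2024, Section 2). Let $\mathcal A$ be a sum of independent centred symmetric $d\times d$ matrices, each of norm at most $\varrho$. Let $\mathcal A^G$ be the centred Gaussian matrix with the same covariance. Put
$$\sigma^2=\|\mathsf E\mathcal A^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathsf E|v^*\mathcal Aw|^2 .$$
Then the following hold.

(a) With probability at least $1-de^{-x}$, the Hausdorff distance between the two spectra is at most $K(\sigma_*x^{1/2}+\varrho^{1/3}\sigma^{2/3}x^{2/3}+\varrho x)$.

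(b) For $\operatorname{Im}z>0$, $\|\mathsf E(z-\mathcal A)^{-1}-\mathsf E(z-\mathcal A^G)^{-1}\|\le K(\varrho\sigma^2+\varrho^3\log d)/(\operatorname{Im}z)^4$.

We apply these to the symmetric dilation of $\Gamma Z\Theta/\sqrt T$, namely
$$\mathcal A=T^{-1/2}\sum_{i,t}z_{it}(\alpha_i\beta_t^\top+\beta_t\alpha_i^\top).$$
Here $\alpha_i$ and $\beta_t$ are the columns of $\Gamma$ and $\Theta^\top$, embedded in $\mathbb R^n\oplus\mathbb R^T$. We have $\sigma=O(1)$, $\sigma_*=O(T^{-1/2})$ and $\varrho=O(T^{-1/2}\log^2T)$.

Let $G=(z-\mathcal A)^{-1}$, with $z$ fixed and $\operatorname{Im}z>0$. Resampling $z_{it}$ changes $\mathcal A$ by a matrix $\delta$ and changes $G$ by $G\delta G+G\delta G'\delta G$, where $G'$ is the new resolvent. For unit $v$,
$$\sum_i|v^\top G\alpha_i|^2+\sum_t|v^\top G\beta_t|^2\le K .$$
For unit $v,w$, the squared contributions of the two terms to $v^\top Gw$ therefore sum over $(i,t)$ to $O(T^{-1}\log^4T)$ and $O(T^{-1}\log^8T)$. By the Efron–Stein inequality, $\operatorname{Var}(v^\top Gw)\to0$ uniformly. The Poincaré inequality gives the same conclusion in the Gaussian case. With (b), $v^\top Gw$ is within $o(1)$ in $L^2$ of its Gaussian expectation.

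**Upper bound.** Deleting the $j-1$ leading singular components of $\Gamma$ reduces the problem to $j=1$. By (a) with $x=\log^2T$ and Gaussian concentration, it suffices to bound $\mathsf E\|\Gamma Z\Theta\|$ for Gaussian $Z$.

We use the comparison of Gordon (1985). Let $\zeta_0,\zeta_1,\zeta_2$ be independent standard Gaussians of dimensions $1,n,T$. The processes
$$x^\top Zy+\|x\|\|y\|\zeta_0\qquad\text{and}\qquad\|y\|\zeta_1^\top x+\|x\|\zeta_2^\top y$$
have equal variances. The covariance of the first exceeds that of the second by
$$(\|x\|\|x'\|-x^\top x')(\|y\|\|y'\|-y^\top y')\ge0 .$$
The inequalities of Jensen and Slepian give
$$\mathsf E\|\Gamma Z\Theta\|\le\mathsf E\max\{\|y\|\zeta_1^\top x+\|x\|\zeta_2^\top y\},$$
where the maximum is over $x=\Gamma^\top v$ and $y=\Theta w$ with unit $v,w$.

For $s>\ell$, $u>y_+$ and large $n$, Cauchy–Schwarz gives
$$\zeta_1^\top x\le\Omega_1(s-\|x\|^2)^{1/2},\qquad \zeta_2^\top y\le\Omega_2(u-\|y\|^2)^{1/2},$$
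with $\Omega_1=\|(s-\Gamma\Gamma^\top)^{-1/2}\Gamma\zeta_1\|$ and $\Omega_2=\|(u-\Theta^\top\Theta)^{-1/2}\Theta^\top\zeta_2\|$. A second use of Cauchy–Schwarz bounds the maximum by $(\Omega_1\vee\Omega_2)\sqrt{su}$. Since $\Omega_1^2/T\to\gamma a(s)$ and $\Omega_2^2/T\to\tilde a(u)$ in $L^1$, the upper bound follows from (3).

**Lower bound.** Choose bases in which $\Gamma\Gamma^\top=\operatorname{diag}(k_i)$ and $\Theta^\top\Theta=\operatorname{diag}(b_t)$, both in decreasing order. In the Gaussian case, $\Gamma Z\Theta/\sqrt T$ then has independent entries with variances $k_ib_t/T$. In that case put
$$\mathsf p_n=T^{-1}\sum_tb_t\,\mathsf EG_{tt},\qquad \mathsf q_n=T^{-1}\sum_ik_i\,\mathsf EG_{ii}.$$

Apply the Schur complement formula to any $j$ row indices, or to any $j$ column indices. The quadratic forms that appear have conditional variance $O(1/T)$, and deleting $j$ indices changes the normalised traces by $O(1/T)$. The corresponding blocks of $G$ are therefore, uniformly in $L^2$,
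$$\operatorname{diag}\{(z-k_i\mathsf p_n)^{-1}\}+o(1)\qquad\text{and}\qquad\operatorname{diag}\{(z-b_t\mathsf q_n)^{-1}\}+o(1). \tag{16}$$
By the reduction above, (16) also holds for the given $Z$.

Suppose that $\mathsf P(\xi\le z_0^2)$ stays bounded away from zero along a subsequence, for some $z_0>0$. We must show that $z_0^2\ge\Phi_\gamma(\ell)$.

The functions $\mathsf p_n,\mathsf q_n$ are Stieltjes transforms of measures with bounded second moments. Pass to a further subsequence along which they converge to $\mathsf p,\mathsf q$ and along which $k_1,\dots,k_j$ converge. By (16),
$$\mathsf q=\gamma\int\frac{x\,\nu(dx)}{z-x\mathsf p},\qquad \mathsf p=\int\frac{y\,\tilde\nu(dy)}{z-y\mathsf q}. \tag{17}$$
On the event $\xi\le z_0^2$, the matrix $\mathcal A$ has fewer than $j$ eigenvalues on each side of $[-z_0,z_0]$. The measures of $\mathsf p$ and $\mathsf q$ are non-random limits in probability of weighted spectral measures of $\mathcal A$. They are therefore supported in $[-z_0,z_0]$.

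Suppose $\ell\,\mathsf p(z_1)>z_1$ for some real $z_1>z_0$. Then for each $i\le j$, the limit of $(z-k_i\mathsf p_n)^{-1}$ has a pole in $(z_1,\infty)$, so its measure has an atom there. Put $\varphi(x)=(x-z_0)_+\wedge1$. By (16), the leading $j\times j$ block of $\varphi(\mathcal A)$ converges in probability to a positive definite matrix. So $\mathcal A$ has at least $j$ eigenvalues above $z_0$ w.h.p., a contradiction.

Hence $\ell\,\mathsf p(z)\le z$ for all $z>z_0$. The inequality is strict because $\mathsf p$ is decreasing there. Since $b_j\to y_+$, the same argument gives $y_+\mathsf q(z)<z$.

If $\gamma=0$, then $\mathsf p(z)=1/z$, so $z^2>\ell=\Phi_0(\ell)$. If $\gamma>0$, put $s=z/\mathsf p>\ell$ and $u=z/\mathsf q>y_+$. The equations (17) extend to real $z>z_0$ by continuity and give $\mathsf{pq}=\gamma a(s)=\tilde a(u)$. So $z^2=su\,\mathsf{pq}\ge\Phi_\gamma(\ell)$. Let $z\downarrow z_0$. ∎

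### B.3 Proof of Lemma 3

Truncate the entries of $Z$ at $\log^2T$ and standardise them. Because the tails are sub-exponential, this changes $Z$ by $o(1)$ in norm w.h.p. So we may assume that $Z$ is as in Lemma 2. We use that lemma with $\Theta=B_T^{1/2}(I-UU^\top)$, which satisfies its conditions by interlacing.

(i) Each $W_{ij}$ is a quadratic form in $Z$ with mean $C_{ij}+O(1/T)$. Its coefficient matrix has spectral norm $O(1/T)$ and Frobenius norm $O(T^{-1/2})$. Each entry of $EF/T$ is a linear form whose coefficient vector has norm $O(T^{-1/2})$. The Hanson–Wright and Hoeffding inequalities, with a union bound, give the three entrywise statements. Lemma 2 gives $\|W\|\le K$ w.h.p., and hence $\|R-W\|=o_p(1)$.

(ii) The first inequality is interlacing. For the second, monotonicity lets us assume $D\succeq I$, and we may replace $R$ by $W$.

Round each $d_i$ down to the grid $1+\epsilon\{0,1,2,\dots\}$. This gives $D'$ with $D'\preceq D\preceq(1+\epsilon)D'$. At most $H/g(1+\epsilon)$ entries of $D'$ differ from one, so there are only polynomially many such matrices.

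Consider any non-random sequence of them. The spectral distribution of $D'^{1/2}C_nD'^{1/2}$ tends to $\nu$, and its $j$-th eigenvalue is at most $\ell_j(D')$. Lemma 2, applied along subsequences, gives for every $b>0$
$$\max_{D'}\ \mathsf P\big\{\mu_j(D'^{1/2}WD'^{1/2})>\Phi_\gamma(\ell_j(D'))+\epsilon\big\}=o(T^{-b}).$$
Take a union bound and let $\epsilon\downarrow0$.

(iii) By (i), at a cost of $o_p(1)$ we may replace $R$ by $W$, and $\Pi_D$ by the projection $\Pi$ onto the columns of $D^{1/2}\Lambda$. Put $\Gamma=(I-\Pi)D^{1/2}C_n^{1/2}$. The spectral distribution of $\Gamma\Gamma^\top$ tends to $\nu$, and $\mu_j(\Gamma\Gamma^\top)\le\ell_j(D)$.

A unit vector $v$ supported on the first $n_0$ coordinates has $\|\Pi v\|\le K\sqrt{n_0/n}$. Hence, for every $n_0$,
$$\liminf_n\mu_j(\Gamma\Gamma^\top)\ge\mu_j(D_{n_0}^{1/2}C_{n_0}D_{n_0}^{1/2}).$$
So $\mu_j(\Gamma\Gamma^\top)\to\ell_j(D)$, and Lemma 2 applies. ∎

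The remaining proofs take place on the following event, which holds w.h.p. by Lemma 3(i):
$$\max_i\|a_i\|\le K,\qquad A^\top A\succeq cnI,\qquad \|R\|\le K,\qquad R_{\mathcal I\mathcal I}\succeq cI\ \text{ whenever }|\mathcal I|\le k+1. \tag{18}$$

### B.4 Proof of Lemma 4

Fix a constant $c_1>0$ with $c_1\le1/(1+\max_iS_{ii})$ on the event (18). Suppose that $D\succeq c_1I$ and $\mathcal P(D)\le\mathcal P(I)+1$. We first prove
$$\theta_{k+1}(D)\le K,\qquad \sum_{j>m}g(d_{(j)})\le K,\qquad \Sigma_D\succeq cI. \tag{19}$$

**Step 1: lower bounds on the eigenvalues.** Let $\zeta_1\ge\dots\ge\zeta_{n+r}$ be the ordered list consisting of $d_1,\dots,d_n$ and $r$ copies of the number $n$.

Projecting $Y$ onto the columns of $A$ gives $A\tilde U^\top$, where $\|\tilde U-U\|\le K/\sqrt n$. Hence $Y^\top Y\succeq cn\tilde U\tilde U^\top$. If $\mathcal I$ indexes the $k+1$ largest weights, it follows that
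$$Y^\top DY\succeq c\Big(n\tilde U\tilde U^\top+\sum_{i\in\mathcal I}d_iy_iy_i^\top\Big).$$
We have $y_i=Ua_i+N_i$ with $N_i$ orthogonal to $U$. By (18), the columns of $\tilde U$ and the vectors $y_i$, $i\in\mathcal I$, thus form a matrix whose smallest singular value is at least $c$. Therefore
$$\theta_j(D)\ge c\,\zeta_j\qquad(j\le k+1). \tag{20}$$

**Step 2: bounds on the weights.** Since $\sum_{j>r}\theta_j(I)\le\|N\|_F^2=n$ and $\theta_1(I)\le Kn$, formula (7) gives $\mathcal P(I)\le n+r\log n+K$.

Put $\tau=\zeta_{k+1}\ge c_1$. By (7) and (20),
$$\mathcal P(D)\ge r\log n+\sum_{j>k}\theta_j(D)-\sum_{j>k}\log\zeta_j-K .$$
Moreover,
$$\sum_{j>k}\log\zeta_j=\sum_j\log(\zeta_j\wedge\tau)-k\log\tau\le\sum_i\log(d_i\wedge\tau)+K .$$

Let $P$ project onto the span of $U$ and the $k+1$ leading eigenvectors of $Y^\top DY$, and put $q_i=\|PN_i\|^2$. Then $\sum_iq_i\le(k+r+1)\|R\|\le K$, and
$$\sum_{j>k+1}\theta_j(D)\ge\sum_id_i\|(I-P)y_i\|^2=\sum_id_i(1-q_i).$$
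Combining these bounds,
$$\theta_{k+1}(D)+\sum_i\{d_i(1-q_i)-1-\log(d_i\wedge\tau)\}\le K .$$

At most $K$ indices have $q_i>1/2$, and each contributes at least $-1-\log\tau$. Every other index contributes at least $g(d_i(1-q_i))-2q_i$. Hence
$$\theta_{k+1}(D)+\sum_{i:\,q_i\le1/2}g(d_i(1-q_i))\le K+K\log(\tau\vee1).$$
Since $\theta_{k+1}(D)\ge c\tau$, this forces $\tau\le K$, and the left side is bounded. For large $n$ we then have $\tau<n$, so $\tau=d_{(m+1)}$.

If $d_i\le\tau$ and $q_i\le1/2$, then $g(d_i)\le g(d_i(1-q_i))+\tau q_i$. The boundedly many other indices with $d_i\le\tau$ have $g(d_i)\le K$. This proves the first two bounds in (19).

**Step 3: the fitted covariance.** From its definition,
$$\Sigma_D\succeq S/(1\vee\theta_{k+1})\succeq cR\qquad\text{and}\qquad\Sigma_D\succeq D^{-1}.$$
Split a vector as $v=v'+v''$, where $v'$ carries the coordinates of the $m$ largest weights. Then $\|v''\|\le K\|\Sigma_D^{1/2}v\|$. By (18),
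$$c\|v'\|\le\|R^{1/2}v'\|\le\|R^{1/2}v\|+K\|v''\|\le K\|\Sigma_D^{1/2}v\| .$$
This completes the proof of (19).

**Step 4: existence and truncation.** By continuity, $\inf\mathcal L=\inf\mathcal P$. Each $\theta_j$ is monotone in $D$, so by (7), raising a weight $d_i<1/S_{ii}$ to $1/S_{ii}$ lowers $\mathcal P$. There is therefore a minimising sequence to which (19) applies. Along it $\Sigma_D\succeq cI$, $D^{-1}\preceq KI$ and $LL^\top\preceq S$. A minimiser exists by compactness.

Take any global minimiser. The first-order conditions in B.6 give $\hat\psi_i\le S_{ii}$. Put $D=(\hat\Psi+\epsilon I)^{-1}$. As $\epsilon\downarrow0$,
$$\mathcal P(D)\le\mathcal L(\hat\Sigma+\epsilon I)\to\mathcal L_k^*,$$
so (19) applies for small $\epsilon$.

For $M\ge K_0$ with $K_0$ large, the matrix $\delta=(D\wedge MI)^{-1}-D^{-1}\succeq0$ has trace at most $m/M$. Concavity of $\log\det$ and monotonicity of the inverse give
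$$\mathcal P(D\wedge MI)\le\mathcal L(\Sigma_D+\delta)\le\mathcal P(D)+\operatorname{tr}(\Sigma_D^{-1}\delta)\le\mathcal P(D)+K/M .$$
Let $\epsilon\downarrow0$. The bounds on $J(\hat D_M)$ and $\|\hat\Psi-I\|_F$ follow from (19) and $0\le\hat\psi_i\le K$. ∎

### B.5 Proof of Lemma 5

Put $R_D=D^{1/2}RD^{1/2}$. Write $D^{1/2}SD^{1/2}$ in blocks corresponding to the range of $\Pi_D$ and its orthogonal complement. The first diagonal block is at least $cnI$, and the other blocks are bounded.

We use the following bound of Mathias (1998). If the spectra of the two diagonal blocks of a symmetric matrix are a distance $\delta$ apart, then deleting an off-diagonal block of norm $b$ moves each ordered eigenvalue by at most $b^2/\delta$.

Hence $\theta_{r+j}=\hat\ell_j+O(1/n)$, and
$$\sum_{j\le r}\theta_j=\operatorname{tr}(A^\top DA)+\operatorname{tr}(\Pi_DR_D)+O(1/n),\qquad \sum_{j\le r}\log\theta_j=\log\det(A^\top DA)+O(1/n).$$
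Since $\operatorname{tr}(DS)=\operatorname{tr}(A^\top DA)+\operatorname{tr}D$, formula (7) becomes
$$\mathcal P(D)=n+r+\log\det(A^\top DA)-\operatorname{tr}(\Pi_DR_D)+J(D)-\sum_{j\le m}g(\hat\ell_j\vee1)+O(1/n).$$

Here
$$\operatorname{tr}(\Pi_DR_D)=\operatorname{tr}\{(A^\top DA)^{-1}(DA)^\top R(DA)\}.$$
We have $\|DA-A\|\le K\|D-I\|_F=O(1)$, while the singular values of $A$ are of order $\sqrt n$. So the third and fourth terms of the expansion are within $O(n^{-1/2})$ of their values at $D=I$. Take
$$p_n=n+r+\log\det(A^\top A)-\operatorname{tr}(\Pi_IR).\qquad∎$$

### B.6 Proof of Lemma 6

Put $\Omega=\Sigma^{-1}(\Sigma-S)\Sigma^{-1}$. At any local minimiser, including one with Heywood cases,
$$\Omega L=0\qquad\text{and}\qquad\psi_i\Omega_{ii}=0 .$$
Hence $L=S\Sigma^{-1}L$, and $\Sigma-S=\Sigma\Omega\Sigma=\Psi\Omega\Psi$ has zero diagonal.

Let $V=Y^\top\Sigma^{-1}L$. Then $YV=L$ and $V^\top V=L^\top\Sigma^{-1}L\preceq I$. The fitted common component is $LV^\top=YVV^\top$. With $Q=(I-VV^\top)^{1/2}$,
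$$\psi_i=S_{ii}-(LL^\top)_{ii}=\|Qy_i\|^2 .$$
This proves the first assertion.

Now suppose $\|\Psi-I\|_F\le H$, and put $\alpha=\|AU^\top Q\|_F$. Since $AU^\top Q$ has rank at most $r$ and $VV^\top$ has rank at most $k$,
$$n+H\sqrt n\ \ge\ \sum_i\psi_i=\|AU^\top Q+NQ\|_F^2\ \ge\ \alpha^2-2\sqrt r\,\|N\|\,\alpha+n-k\|R\| .$$
So $\alpha=O(n^{1/4})$, and $\|QU\|=O(n^{-1/4})$ by (18). Uniformly in $i$, it follows that
$$1-\psi_i=N_i^\top VV^\top N_i+O(n^{-1/4}),\qquad VV^\top y_i=Ua_i+VV^\top N_i+O(n^{-1/4}).$$

By Lemma 3(i), $\mathrm{err}_i=\|VV^\top N_i\|^2+o_p(1)$. Since $\|N_i\|=1$ and $0\preceq VV^\top\preceq I$,
$$(N_i^\top VV^\top N_i)^2\le\|VV^\top N_i\|^2\le N_i^\top VV^\top N_i .$$
Together with $\max_i|\omega_i-1|=o_p(1)$, this gives (2). ∎
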